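# Regularized Inexact SARAH: Making the Gradient Small Is No Harder than Estimating a Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a regularized version of the inexact SARAH algorithm (iSARAH) for minimizing an expectation of smooth convex losses. In any prescribed moment, the gradient norm after $n$ evaluations is at most $1+\delta$ times the error of averaging $n$ stochastic gradients at the unknown solution, plus a term of order $1/n$. This needs no strong convexity, growth condition or finite variance. With variance $\sigma_*^2$ at the solution and initial distance $R$, the complexity of reaching $\mathbb E\|\nabla F\|^2\le\epsilon$ is $(1+\delta)\sigma_*^2/\epsilon+O_\delta(1+LR/\sqrt\epsilon)$. Both the additional assumption and the logarithm in the iSARAH theorem are thus removed. Under the same hypotheses, a median-of-means variant has sub-Gaussian deviations. Matching lower bounds show that these rates and the leading constant are optimal.

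## 1 Introduction

This paper concerns the problem

$$\min_{w\in\mathbb R^d}\ \{F(w)=\mathbb E[f(w;\xi)]\},\tag{1}$$

in which every realization $f(\cdot;\xi)$ is convex and $L$-smooth. Least squares and logistic regression with bounded features are examples. A method may draw independent samples and evaluate the gradient of one sample at several points. Its goal is to make $\|\nabla F\|$ small. For an initial point $\tilde w_0$ and a minimizer $w_*$, we write

$$R=\|\tilde w_0-w_*\|,\quad \Delta=F(\tilde w_0)-F(w_*),\quad \Sigma_*=\operatorname{Cov}\nabla f(w_*;\xi),\quad \sigma_*^2=\operatorname{tr}\Sigma_* .$$

Nguyen, Scheinberg and Takáč [1] adapted the finite-sum method SARAH [2] to (1) by starting each inner loop from a mini-batch gradient. Their multiple-loop iSARAH reaches $\mathbb E\|\nabla F\|^2\le\epsilon$ with $O\big((LM+(LN+\sigma_*^2)/\epsilon)\log(1/\epsilon)\big)$ evaluations. This result requires the outer iterates to satisfy

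$$F(w)-F(w_*)\le M\|\nabla F(w)\|^2+N,\tag{2}$$

and the method uses $M$, $N$ and $\sigma_*$. Without (2), their bound is of order $\epsilon^{-2}$.

For $\mu$-strongly convex $F$, restarted ROOT-SGD [3] later achieved $O(\sigma_*^2/\epsilon+(L/\mu)\log(1/\epsilon))$. Leading constants close to one are also known in the strongly convex setting [3, 4].

Without strong convexity, the best results we know assume a variance bound $\sigma^2$ at every point. Recursive regularization [5, 6] gives a noise term $\sigma^2\epsilon^{-1}\log^3(1/\epsilon)$. Yoon and Loizou [7] reduce the power of the logarithm to two for operators that are cocoercive in expectation, and leave its removal open. Anchored recursive estimators attain order $1/\epsilon$ [8, 9], but the bound for VRAF in [8] contains $L^2R^2/\epsilon$. Diakonikolas [10] obtains order $1/\epsilon$ with high probability, up to logarithmic factors, for samplewise nonexpansive maps.

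**Table 1.** Evaluations needed for $\mathbb E\|\nabla F\|^2\le\epsilon$ (for [6], $\mathbb E\|\nabla F\|\le\sqrt\epsilon$). Here (U) is the uniform variance bound and $\ell$ is a logarithm of the inverse relative accuracy. The methods of [6–8] also cover problems outside our class.

| Method | Bound | Assumption beyond $\sigma_*<\infty$ |
|---|---|---|
| iSARAH [1] | $O\big((LM+(LN+\sigma_*^2)/\epsilon)\,\ell\big)$ | (2) |
| Foster et al. [6] | $O(\sqrt{LR}\,\epsilon^{-1/4}\ell+\sigma^2\ell^3/\epsilon)$ | (U) |
| S-Dual-OHM [7] | $O(LR/\sqrt\epsilon+\sigma^2\ell^2/\epsilon)$ | (U) |
| VRAF [8] | $O((L^2R^2+\sigma^2)/\epsilon)$ | (U) |
| **Corollary 2** | $(1+\delta)\sigma_*^2/\epsilon+O_\delta(1+\min\{LR/\sqrt\epsilon,\ L\Delta/\epsilon\})$ | None |
| **Corollary 5** | $O\big((\sigma_*^2+LN)/\epsilon+LM\ell\big)$ | (2) |

The last two rows follow from a statement that does not depend on the form of the noise. Write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, where $\|\cdot\|$ is the Euclidean norm. For any $p\ge1$ and $\delta\in(0,1]$, our method, RiSARAH, uses $n$ evaluations and returns $\hat w$ with

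$$\|\nabla F(\hat w)\|_p\le(1+\delta)\Big\|\frac1n\sum_{i=1}^n\nabla f(w_*;\xi_i)\Big\|_p+C_\delta\frac{pLR}{n}.$$

The only problem constant that it uses is $L$. If the mini-batch average is replaced by a median of means, the first term is replaced by the error bound of that estimator. Table 2 lists the consequences.

**Table 2.** Bounds on $\|\nabla F(\hat w)\|$ after $n$ evaluations, up to absolute constants.

| Noise at $w_*$ | Criterion | Bound |
|---|---|---|
| Finite variance | Probability $1-\beta$ | $\sqrt{\frac{\operatorname{tr}\Sigma_*}{n}}+\sqrt{\frac{\lVert\Sigma_*\rVert\ln(1/\beta)}{n}}+\frac{LR\ln(1/\beta)}{n}$ |
| $p$-th moment $\sigma_p^p$, $1<p\le2$ | $p$-th moment | $\sigma_p\,n^{-(p-1)/p}+\frac{LR}{n}$ |

Section 3.6 shows that no term in these bounds can be improved. In particular, the smaller first term of [6] is unavailable without (U). Some condition on the samples beyond smoothness is also necessary: for monotone problems with mean-square Lipschitz noise, $O(LR/\sqrt\epsilon+\sigma^2/\epsilon)$ is impossible [8].

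Several ingredients are borrowed. Regularizing to obtain small gradients is described in [11], halving the regularization in [12], and regularized SARAH for finite sums in [13]. Growing batches appear in [4], and robust mean estimates inside gradient methods in [14]. Our contribution is to show that one regularized SARAH loop passes on the error of its initial batch almost unchanged in every moment, and that these errors do not accumulate.

## 2 The Algorithm

RiSARAH applies the inner loop of iSARAH to the losses $f(w;\xi)+\frac\lambda2\|w-\tilde w_0\|^2$ and halves $\lambda$ after each loop. The center $\tilde w_0$ stays fixed. We denote the regularized gradient by

$$G_\lambda(w)=\nabla F(w)+\lambda(w-\tilde w_0).$$

Each loop starts by applying a rule $\mathcal E$ to $b$ stochastic gradients. We allow two rules.

* **Average rule.** $\mathcal E$ is the arithmetic mean.
* **Median rule.** Let $k=\lceil2p\rceil$. Form the means $\bar g_1,\dots,\bar g_{2k-1}$ of disjoint blocks of size $\lfloor b/(2k-1)\rfloor$. Then $\mathcal E$ is the least-norm minimizer of the convex coercive function
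$$\Phi(x)=\max_{\|y\|=1}\big|y^Tx-\operatorname{median}_j\,y^T\bar g_j\big|.$$

The second rule is a directional median of means in the style of Lugosi and Mendelson [15]. We do not claim that it is computable in polynomial time.

**Algorithm 1: RiSARAH.** The inputs are $\tilde w_0$, a budget $n$, $p\ge1$ and $\delta\in(0,1]$.

1. Set
$$\gamma=\frac{\delta^2}{1000},\quad \eta=\frac{\gamma^2}{8pL},\quad m_1=\Big\lceil\frac{5000\,p\ln(1/\gamma)}{\gamma^2}\Big\rceil,\quad m_s=2^{s-1}m_1,\quad\lambda_s=2^{1-s}L.$$
2. Let $\mathcal T$ be the number of indices $s\ge1$ with $m_s\le\delta n/20$. If $\mathcal T=0$, return $\tilde w_0$.
3. Set $b_s=m_s$ for $s<\mathcal T$, and $b_{\mathcal T}=n-5m_{\mathcal T}$.
4. For $s=1,\dots,\mathcal T$, let $\tilde w_s=\text{RiSARAH-IN}(\tilde w_{s-1},\lambda_s,\eta,m_s,b_s)$.
5. Return $\hat w=\tilde w_{\mathcal T}$.

**Algorithm 2: RiSARAH-IN$(w_0,\lambda,\eta,m,b)$.** All samples are fresh and independent.

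1. Set $v_0=\mathcal E\big(\nabla f(w_0;\zeta_1),\dots,\nabla f(w_0;\zeta_b)\big)+\lambda(w_0-\tilde w_0)$.
2. For $t=1,\dots,m$, set
$$w_t=w_{t-1}-\eta v_{t-1},\qquad D_t=\nabla f(w_t;\xi_t)-\nabla f(w_{t-1};\xi_t),\qquad v_t=(1-\eta\lambda)v_{t-1}+D_t .$$
3. Return $w_m$.

**Convergence criteria.** We measure accuracy by $\|\nabla F(\hat w)\|_p$ and work by the number of gradient evaluations. The case $p=2$ is the criterion of [1]. One inner loop costs $b+2m$, so Algorithm 1 costs $3\sum_{s<\mathcal T}m_s+2m_{\mathcal T}+b_{\mathcal T}\le n$. The numerical constants are very large and are chosen only to keep the proofs short.

## 3 Convergence Analysis of RiSARAH

### 3.1 Basic Assumptions

Throughout, $\nabla f$ is jointly measurable and $\nabla f(w;\xi)$ is integrable with mean $\nabla F(w)$. The following two assumptions are in force everywhere except in Proposition 2.

**Assumption 1 ($L$-smooth).** For every $\xi$, the map $\nabla f(\cdot;\xi)$ is $L$-Lipschitz.

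**Assumption 2 (Convex).** For every $\xi$, the function $f(\cdot;\xi)$ is convex.

A minimizer is assumed to exist only in statements that mention it. Let $\Sigma(u)=\operatorname{Cov}\nabla f(u;\xi)$, let $\|\Sigma\|$ be the spectral norm, and put

$$\omega_b(\Sigma)=\sqrt{\operatorname{tr}\Sigma/b}+\sqrt{p\|\Sigma\|/b}.$$

The *estimation error* at a fixed point $u$ is defined by

$$\nu_b(u)=\begin{cases}\big\|\frac1b\sum_{i=1}^b\nabla f(u;\zeta_i)-\nabla F(u)\big\|_p&\text{for the average rule,}\\[2pt] 170\,\omega_b(\Sigma(u))&\text{for the median rule.}\end{cases}$$

It is $+\infty$ if the required moment is infinite. For both rules,

$$b\,\nu_b(u)\ \text{ is nondecreasing in } b.\tag{3}$$

For the average rule this follows from Jensen's inequality, since $b\nu_b(u)$ is the $p$-norm of a sum of $b$ independent centered vectors.

### 3.2 Existing Results

We use two standard consequences of Assumptions 1 and 2.

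**Lemma 1** ([16, Theorem 2.1.5] and [1, Lemma 3]). *For all $w$, $u$ and $\xi$,*

$$\|\nabla f(w;\xi)-\nabla f(u;\xi)\|^2\le L\,(\nabla f(w;\xi)-\nabla f(u;\xi))^T(w-u),\tag{4}$$

$$\mathbb E\|\nabla f(w;\xi)-\nabla f(w_*;\xi)\|^2\le2L\,[F(w)-F(w_*)].\tag{5}$$

The next two lemmas are variants of known concentration results, and we prove them in the forms that we need. The first uses the hyperbolic cosine method of Pinelis [17]. We write $\mathbb E_{t-1}$ for expectation given the past before step $t$.

**Lemma 2.** *Let $p\ge1$ and $r\ge0$. Let $D_1,\dots,D_m$ be adapted random vectors with $\|D_t\|\le r/(4p)$. Suppose that either $\sum_t\|D_t\|^2\le r^2/(8p)$ almost surely, or $\sum_t\mathbb E_{t-1}\|D_t\|^2\le r^2/(8p)$ almost surely. Then*

$$\Big\|\sum_{t=1}^m(D_t-\mathbb E_{t-1}D_t)\Big\|_p\le r.$$

*Proof.* The case $r=0$ is trivial, so by scaling let $r=p$. Let $S_t$ be the partial sums of $D_t-\mathbb E_{t-1}D_t$. Their increments have norm at most $1/2$.

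The smooth function $\phi(x)=\cosh\|x\|$ satisfies $\nabla^2\phi\preceq\phi I$ and $e^{-\|y\|}\phi(x)\le\phi(x+y)\le e^{\|y\|}\phi(x)$. Since $e^{1/2}/2\le1$, Taylor's formula gives

$$\mathbb E_{t-1}\phi(S_t)\le\phi(S_{t-1})\big(1+\mathbb E_{t-1}\|D_t\|^2\big).\tag{6}$$

Hence $\phi(S_t)\exp(-\sum_{j\le t}\mathbb E_{j-1}\|D_j\|^2)$ is a supermartingale.

Next, $1-e^{-x}\ge\frac{15}{16}x$ on $[0,\frac18]$, so

$$\phi(S_t)\big(1-e^{-2\|D_t\|^2}\big)\ge\tfrac{15}{8}e^{-1/2}\phi(S_{t-1})\|D_t\|^2\ge\phi(S_{t-1})\|D_t\|^2 .$$

Subtracting the conditional expectation of this inequality from (6) shows that $\phi(S_t)\exp(-2\sum_{j\le t}\|D_j\|^2)$ is also a supermartingale.

Under either hypothesis we obtain $\mathbb E\phi(S_m)\le e^{p/4}$. Finally, $x^p\le2(p/e)^p\cosh x$ for $x\ge0$, which gives $\|S_m\|_p\le2e^{-3/4}p\le p$. ∎

The second lemma is a moment version of the deviation bound in [15].

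**Lemma 3.** *Apply the median rule to $b\ge6p$ i.i.d. vectors with mean $\theta$ and covariance $\Sigma$. Then $\|\mathcal E-\theta\|_p\le170\,\omega_b(\Sigma)$.*

*Proof.* We may assume $\Sigma\ne0$. Let $Z_j=\bar g_j-\theta$ and $W=\Phi(\theta)$. Then

$$\|\mathcal E-\theta\|\le\Phi(\mathcal E)+\Phi(\theta)\le2W.$$

There are a unit vector $y$ and a set of $k$ indices on which $y^TZ_j\ge W$. Every average of vectors from that set has norm at least $W$.

Put $\tau^2=\mathbb E\|Z_j\|^2$, $\alpha^2=\|\operatorname{Cov}Z_j\|$ and $\rho=\tau\sqrt{2/k}+\alpha$. Fix $t\ge12$ and a deterministic set $I$ of $k$ indices. Scan $I$ in order, keeping a sum $S$ that starts at zero. Accept $Z_j$, and add it to $S$, if

$$\|Z_j\|\le t\tau\quad\text{and}\quad S^TZ_j\le t\alpha\|S\|.$$

An acceptance gives $\|S+Z_j\|^2\le(\|S\|+t\alpha)^2+t^2\tau^2$. By induction, $\|S\|\le t(\tau\sqrt i+\alpha i)$ after $i$ acceptances. If $i\ge k/2$, the average of the accepted vectors therefore has norm at most $t\rho$.

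By Chebyshev's inequality, each rejection has conditional probability at most $2/t^2$. More than $k/2$ rejections thus occur with probability at most $2^k(2/t^2)^{k/2}$. A union bound over the at most $4^k$ sets $I$ gives

$$\mathbb P(W>t\rho)\le(12/t)^k .$$

Since $k\ge2p$, integration yields $\mathbb E(W/12\rho)^p\le1+p/(k-p)\le2$. Hence $\|\mathcal E-\theta\|_p\le48\rho$.

Each block has at least $b/(4k)$ elements, and $k\le3p$. So $\rho\le\sqrt{12}\,\omega_b(\Sigma)$, and $48\sqrt{12}\le170$. ∎

### 3.3 Pathwise Property of the SARAH Update

The analyses in [1, 2] bound the squared increments of $v_t$ in expectation. The same bound holds on every sample path, and this controls all moments of the error accumulated in a loop. Let $e_t=v_t-G_\lambda(w_t)$.

**Proposition 1.** *Let $0<\gamma\le\frac12$, $\eta=\gamma^2/(8pL)$, $0<\lambda\le L$ and $\eta\lambda m\ge\ln(1/\gamma)$. Then Algorithm 2 satisfies*

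$$\|v_m\|_p\le\gamma\|v_0\|_p,\qquad\|e_m-e_0\|_p\le\gamma\|v_0\|_p .$$

*Proof.* By (4), $v_{t-1}^TD_t\le-\|D_t\|^2/(\eta L)$. Also $2(1-\eta\lambda)-\eta L\ge1$. Expanding the square gives

$$\|v_t\|^2\le(1-\eta\lambda)^2\|v_{t-1}\|^2-\frac{\|D_t\|^2}{\eta L}.\tag{7}$$

Thus $\|v_t\|$ is nonincreasing and $\|v_m\|\le\gamma\|v_0\|$. Summing (7), and separately using Assumption 1, we get

$$\sum_{t=1}^m\|D_t\|^2\le\eta L\|v_0\|^2=\frac{\gamma^2\|v_0\|^2}{8p},\qquad\|D_t\|\le\eta L\|v_0\|\le\frac{\gamma\|v_0\|}{4p}.$$

The regularization cancels in the increments of $e_t$:

$$e_t-e_{t-1}=D_t-[\nabla F(w_t)-\nabla F(w_{t-1})]=D_t-\mathbb E_{t-1}D_t .$$

Apply Lemma 2 conditionally on $(w_0,v_0)$, with $r=\gamma\|v_0\|$. ∎

### 3.4 One-loop (RiSARAH-IN) Results

We compare the iterates with an arbitrary fixed point $u$. Define

$$A_\lambda=\|\nabla F(u)\|+\lambda\|u-\tilde w_0\|,$$

so that $\|G_\lambda(u)\|\le A_\lambda$. Lemma 4 relates regularized and original gradients. Lemma 5 transfers the estimation error from an iterate to $u$.

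**Lemma 4.** *Let $\lambda>0$, $w\in\mathbb R^d$ and $h=\|G_\lambda(w)-G_\lambda(u)\|$. Then*

$$\|w-u\|\le\frac h\lambda,\qquad\mathbb E\|\nabla f(w;\xi)-\nabla f(u;\xi)\|^2\le\frac{Lh^2}{4\lambda},\tag{8}$$

$$\|\nabla F(w)\|\le\|G_\lambda(w)\|+A_\lambda .\tag{9}$$

*Proof.* Let $a=\nabla F(u)$, $x=\nabla F(w)-a$ and $y=\lambda(w-u)$. Then $x^Ty\ge0$ and $h=\|x+y\|$. It follows that $\|y\|\le h$ and $4x^Ty\le h^2$. Together with the expectation of (4), this proves (8). Moreover,

$$\|a+x\|^2=\|a\|^2+\|a+x+y\|^2-\|a+y\|^2-2x^Ty\le\|a\|^2+\|a+x+y\|^2 .$$

Since $a+x+y=G_\lambda(w)-\lambda(u-\tilde w_0)$, inequality (9) follows. ∎

**Lemma 5.** *For the median rule, and for the average rule with $p\le2$,*

$$\nu_b(w)\le\nu_b(u)+340\sqrt{p/b}\ \|\nabla f(w;\xi)-\nabla f(u;\xi)\|_2 .\tag{10}$$

*For both rules and all $p\ge1$, if $0<\gamma\le1$ and $\lambda b\ge170^2pL/\gamma^2$, then*

$$\nu_b(w)\le\nu_b(u)+\gamma\|G_\lambda(w)-G_\lambda(u)\| .\tag{11}$$

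*Proof.* Let $a=\|\nabla f(w;\xi)-\nabla f(u;\xi)\|_2$. By Minkowski's inequality, $\sqrt{\operatorname{tr}\Sigma(\cdot)}$ and $\sqrt{\|\Sigma(\cdot)\|}$ each change by at most $a$ between $u$ and $w$. The centered averages at $u$ and $w$, formed from the same samples, differ by at most $a/\sqrt b$ in $\|\cdot\|_2$. These facts give (10).

Whenever (10) applies, it implies (11) by (8). For the average rule with general $p$, let $D_i=[\nabla f(w;\zeta_i)-\nabla f(u;\zeta_i)]/b$. By Assumption 1 and (8),

$$\|D_i\|\le\frac{Lh}{\lambda b}\le\frac{\gamma h}{4p},\qquad\sum_{i=1}^b\mathbb E\|D_i\|^2\le\frac{Lh^2}{4\lambda b}\le\frac{\gamma^2h^2}{8p}.$$

Lemma 2 with $r=\gamma h$ and the triangle inequality give (11). ∎

These estimates yield a contraction in which the batch error has a coefficient close to one.

**Theorem 1.** *Assume the conditions of Proposition 1 and $\lambda b\ge170^2pL/\gamma^2$. Let $w_0$ be independent of the samples drawn in Algorithm 2. Then, for either rule,*

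$$\|G_\lambda(w_m)\|_p\le4\gamma\|G_\lambda(w_0)\|_p+(1+2\gamma)\nu_b(u)+2\gamma A_\lambda .$$

*Proof.* Let $Y=\|G_\lambda(w_0)\|_p$. Since $\lambda\le L$, we have $b\ge6p$. Conditionally on $w_0$, the $p$-norm of $e_0$ is at most $\nu_b(w_0)$, by definition or by Lemma 3. Hence (11) gives

$$\|e_0\|_p\le\nu_b(u)+\gamma(Y+A_\lambda).$$

Now $G_\lambda(w_m)=v_m-(e_m-e_0)-e_0$ and $\|v_0\|_p\le Y+\|e_0\|_p$. By Proposition 1,

$$\|G_\lambda(w_m)\|_p\le2\gamma\|v_0\|_p+\|e_0\|_p\le2\gamma Y+(1+2\gamma)\|e_0\|_p .$$

Combine the two bounds and use $1+2\gamma\le2$. ∎

### 3.5 Multiple-loop RiSARAH Results

#### 3.5.1 Non-Strongly Convex Case

The following theorem is our main result. With $\gamma$ as in Algorithm 1, let

$$C_\delta=\frac{5\cdot10^5\ln(1/\gamma)}{\delta\gamma^2}=O\big(\delta^{-5}\ln(2/\delta)\big).$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Let $p\ge1$, $\delta\in(0,1]$ and $n\ge1$. With either rule, Algorithm 1 uses at most $n$ gradient evaluations and*

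$$\|\nabla F(\hat w)\|_p\le\inf_{u\in\mathbb R^d}\Big\{(1+\delta)\big(\|\nabla F(u)\|+\nu_n(u)\big)+C_\delta\frac{pL\|u-\tilde w_0\|}{n}\Big\}.$$

*Proof.* Fix $u$ with $\nu_n(u)<\infty$, and note that $80m_1/\delta\le C_\delta p$. Smoothness gives

$$\|\nabla F(\tilde w_0)\|\le\|\nabla F(u)\|+L\|u-\tilde w_0\|=A_{\lambda_1}.\tag{12}$$

If $\mathcal T=0$, then $n<20m_1/\delta$, and (12) proves the claim.

Let $\mathcal T\ge1$. Every loop satisfies the hypotheses of Theorem 1, because $b_s\ge m_s$, $\lambda_sm_s=Lm_1$ and $5000\ln1000\ge170^2$. Set $X_0=0$ and $X_s=\|G_{\lambda_s}(\tilde w_s)\|_p$.

For $s\ge2$ we have $G_{\lambda_s}=\frac12G_{\lambda_{s-1}}+\frac12\nabla F$. Thus (9) gives

$$\|G_{\lambda_s}(\tilde w_{s-1})\|_p\le X_{s-1}+\tfrac12A_{\lambda_{s-1}}\le X_{s-1}+A_{\lambda_s}.$$

By (12), the resulting bound also holds for $s=1$. Theorem 1 now yields

$$X_s\le4\gamma X_{s-1}+(1+2\gamma)\nu_{b_s}(u)+6\gamma A_{\lambda_s}.\tag{13}$$

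By the choice of $\mathcal T$, we have $\delta n/40<m_{\mathcal T}\le\delta n/20$. From (3), for $1\le j<\mathcal T$,

$$\nu_{b_{\mathcal T}}(u)\le\frac{\nu_n(u)}{1-\delta/4},\qquad\nu_{b_{\mathcal T-j}}(u)\le2^j\,\frac{40}{\delta}\,\nu_n(u).$$

Also $A_{\lambda_{\mathcal T-j}}\le2^jA_{\lambda_{\mathcal T}}$. Unrolling (13) produces geometric series with ratio $8\gamma$:

$$X_{\mathcal T}\le(1+2\gamma)\Big[\frac1{1-\delta/4}+\frac{40}{\delta}\cdot\frac{8\gamma}{1-8\gamma}\Big]\nu_n(u)+\frac{6\gamma}{1-8\gamma}A_{\lambda_{\mathcal T}}.$$

For $\gamma=\delta^2/1000$ the bracket is at most $1+2\delta/3$. Therefore $X_{\mathcal T}\le(1+\delta)\nu_n(u)+\delta A_{\lambda_{\mathcal T}}$. One more use of (9) gives

$$\|\nabla F(\hat w)\|_p\le(1+\delta)\big(\nu_n(u)+A_{\lambda_{\mathcal T}}\big).$$

It remains to note that $(1+\delta)\lambda_{\mathcal T}\le2Lm_1/m_{\mathcal T}\le80Lm_1/(\delta n)\le C_\delta pL/n$. ∎

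The choice $u=w_*$ gives the bound displayed in the introduction. Another choice replaces the initial distance by the initial gap.

**Corollary 1.** *Use the median rule, or the average rule with $p\le2$. With $C'_\delta=\sqrt2\,(682+C_\delta)$,*

$$\|\nabla F(\hat w)\|_p\le(1+\delta)\nu_n(w_*)+C'_\delta\min\Big\{\frac{pLR}{n},\sqrt{\frac{pL\Delta}{n}}\Big\}.$$

*Proof.* For the first bound take $u=w_*$. For the second, let $\lambda=pL/n$ and let $u$ minimize $F+\frac\lambda2\|\cdot-\tilde w_0\|^2$. Comparison with $\tilde w_0$ gives

$$F(u)-F(w_*)\le\Delta,\qquad\|\nabla F(u)\|=\lambda\|u-\tilde w_0\|\le\sqrt{2\lambda\Delta}.$$

By (5) and (10), $\nu_n(u)\le\nu_n(w_*)+340\sqrt{2\lambda\Delta}$. Insert these bounds in Theorem 2. ∎

We now specialize to three criteria.

**Corollary 2 (Mean square).** *Suppose that $\sigma_*<\infty$. For every $\delta\in(0,1]$, RiSARAH with the average rule can reach $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon$ with total work*

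$$(1+\delta)\frac{\sigma_*^2}{\epsilon}+O_\delta\Big(1+\min\Big\{\frac{LR}{\sqrt\epsilon},\frac{L\Delta}{\epsilon}\Big\}\Big).$$

*Proof.* Apply Corollary 1 with $p=2$ and with $\delta/3$ in place of $\delta$. Here $\nu_n(w_*)=\sigma_*/\sqrt n$. If $n\ge(1+\delta)\sigma_*^2/\epsilon$, the first term is at most $c\sqrt\epsilon$, where $c=(1+\delta/3)/\sqrt{1+\delta}<1$. The second term is at most $(1-c)\sqrt\epsilon$ once $n$ exceeds the stated $O_\delta$ term. ∎

**Corollary 3 (Sub-Gaussian deviations).** *Suppose that $\sigma_*<\infty$ and $0<\beta\le1/e$. Use the median rule with $\delta=1$ and $p=\ln(1/\beta)$. For an absolute constant $C$, with probability at least $1-\beta$,*

$$\|\nabla F(\hat w)\|\le C\left(\sqrt{\frac{\operatorname{tr}\Sigma_*}{n}}+\sqrt{\frac{\|\Sigma_*\|\ln(1/\beta)}{n}}+\min\Big\{\frac{LR\ln(1/\beta)}{n},\sqrt{\frac{L\Delta\ln(1/\beta)}{n}}\Big\}\right).$$

*Proof.* Combine Corollary 1 with Markov's inequality $\mathbb P(\|X\|>e\|X\|_p)\le e^{-p}$. ∎

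**Corollary 4 (Infinite variance).** *Let $1<p\le2$ and $\|\nabla f(w_*;\xi)\|_p\le\sigma_p$. With the average rule and $\delta=1$,*

$$\|\nabla F(\hat w)\|_p\le4\sigma_p\,n^{-(p-1)/p}+2C_1LR/n .$$

*Proof.* Independent centered real variables satisfy $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$ for $1\le p\le2$ [18]. Apply this to $X_i=y^T\nabla f(w_*;\xi_i)$ and integrate over a standard Gaussian vector $y$. Since $\mathbb E_y|y^Tx|^p$ is a constant multiple of $\|x\|^p$, we obtain $(n\nu_n(w_*))^p\le2n\sigma_p^p$. Now use Theorem 2 with $u=w_*$. ∎

For $p\le2$ the assumptions can be weakened to cocoercivity in expectation. With $p=2$ and $u$ a root, the next result removes the factor $\log^2$ from the cocoercive bound of [7], and it needs finite variance only at the root.

**Proposition 2.** *For the average rule and $1\le p\le2$, Theorem 2 remains true when $\nabla f$ and $\nabla F$ are replaced by a random map $g(\cdot;\xi)$ and its mean $G$, assuming only that*

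$$\mathbb E\|g(w;\xi)-g(u;\xi)\|^2\le L\,(G(w)-G(u))^T(w-u)\quad\text{for all }w,u.$$

*Proof.* The hypothesis makes $G$ monotone and $L$-Lipschitz, so (12) and Lemma 4 hold. Inequality (11) follows from (8) and (10).

Inequality (7) now holds after applying $\mathbb E_{t-1}$. Conditionally on $(w_0,v_0)$, it gives $\mathbb E\|v_m\|^2\le\gamma^2\|v_0\|^2$. By orthogonality of martingale increments, it also gives

$$\mathbb E\|e_m-e_0\|^2\le\sum_t\mathbb E\|D_t\|^2\le\gamma^2\|v_0\|^2.$$

Conditional Jensen's inequality then yields Proposition 1 for $p\le2$. The proofs of Theorems 1 and 2 are unchanged. ∎

#### 3.5.2 Strongly Convex Case and Condition (2)

When (2) does hold, restarting makes the dependence on the initial point decay geometrically. A $\mu$-strongly convex $F$ satisfies (2) with $M=1/\mu$ and $N=0$, so one statement covers both multiple-loop theorems of [1].

Enlarge $M$ if necessary so that $LM\ge1$, and set

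$$n_0=\lceil4(C'_1)^2pLM\rceil,\qquad J=\lfloor n/(2n_0)\rfloor,\qquad n_1=\lfloor n/4\rfloor .$$

If $n<4n_0$, *restarted RiSARAH* returns $z_0=\tilde w_0$. Otherwise it makes $J+2$ calls to Algorithm 1 with $\delta=1$. Call $j$ has initial point and center $z_{j-1}$, and it returns $z_j$. The first $J$ calls have budget $n_0$ and the last two have budget $n_1$. The output is $\hat w=z_{J+2}$, and the total work is at most $n$.

**Theorem 3.** *Use the median rule, or the average rule with $p\le2$. Suppose that (2) holds almost surely at the restart points $z_j$. Then*

$$\|\nabla F(\hat w)\|_p\le32\,\nu_n(w_*)+16C'_1\sqrt{\frac{pLN}{n}}+4\cdot2^{-n/(2n_0)}\|\nabla F(\tilde w_0)\| .$$

*Proof.* The claim is immediate if $n<4n_0$. Otherwise, let

$$g_j=\|\nabla F(z_j)\|_p,\qquad\psi_k=2\nu_k(w_*)+C'_1\sqrt{pLN/k}.$$

By (3), $k\psi_k$ is nondecreasing. Apply Corollary 1 conditionally on $z_{j-1}$, and bound the gap at $z_{j-1}$ by (2). A call with budget $k$ then satisfies

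$$g_j\le\psi_k+\tfrac12\sqrt{n_0/k}\;g_{j-1}.$$

Hence $g_J\le2^{-J}g_0+2\psi_{n_0}$. Since $n_1\ge n_0$,

$$g_{J+2}\le\tfrac32\psi_{n_1}+\frac{n_0}{4n_1}g_J\le2\psi_{n_1}+2^{-J-2}g_0 .$$

Finally, $n_1\ge n/8$ gives $\psi_{n_1}\le8\psi_n$. ∎

Solving for $n$ gives the total complexity.

**Corollary 5.** *Under the hypotheses of Theorem 3, the median rule reaches $\|\nabla F(\hat w)\|_p^2\le\epsilon$ with total work*

$$O\left(\frac{\sigma_*^2+p\|\Sigma_*\|+pLN}{\epsilon}+pLM\ln\Big(e+\frac{\|\nabla F(\tilde w_0)\|^2}{\epsilon}\Big)\right).$$

*For $p=2$, the same holds with the average rule.*

The strongly convex case with $p=2$ recovers the order proved in [3].

### 3.6 Lower Bounds

In this subsection $\tilde w_0=0$. An algorithm is any randomized map from $n$ independent losses, each observed in full, to a point $\hat w$. This includes every method that uses at most $n$ gradient evaluations. The instances are standard Gaussian testing problems and rare-sample problems of the kind used for function values in [19].

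**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $n\ge p\ge2$, $\Sigma\succeq0$ and $\omega=\omega_n(\Sigma)$. For every algorithm and each case below, there is a problem that satisfies Assumptions 1 and 2, has $\Sigma_*\preceq\Sigma$, and has the stated properties.*

*(a) If $\omega\le L\bar R$, then $R\le\bar R$ and, with probability at least $e^{-2p}$,*
$$\|\nabla F(\hat w)\|\ge c\,(\omega+pL\bar R/n).$$

*(b) If $\omega^2\le L\bar\Delta$, then $\Delta\le\bar\Delta$ and, with probability at least $e^{-2p}$,*
$$\|\nabla F(\hat w)\|\ge c\,\big(\omega+\sqrt{pL\bar\Delta/n}\big).$$

*(c) If $LM\ge1$ and $\omega+\sqrt{pLN/n}\le g_0$, then (2) holds everywhere, $\|\nabla F(0)\|\le g_0$, and*
$$\|\nabla F(\hat w)\|_p\ge c\,\big(\omega+\sqrt{pLN/n}+g_0e^{-n/(pLM)}\big).$$

*Proof.* A lower bound that holds with probability $e^{-2p}$ also bounds the $p$-norm, up to the factor $e^{-2}$. It suffices to give an instance for each term separately.

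*Noise terms.* Take $\Sigma=\operatorname{diag}(s_1,\dots,s_d)\ne0$ with $s_1=\|\Sigma\|$, and let $\mathbf e$ be the first coordinate vector. Consider

$$f(w;X)=\tfrac L2\|w\|^2-X^Tw,\qquad X\sim\mathcal N(\theta,\Sigma).\tag{14}$$

Then $\nabla F(w)=Lw-\theta$ and $\Sigma_*=\Sigma$. If $\|\theta\|\le\omega$, this problem meets the constraints of each case. Let $Q$ denote the standard Gaussian tail function.

For $\theta=\pm\sqrt{ps_1/n}\,\mathbf e$ with a uniform sign, every test of the sign errs with probability at least $Q(\sqrt p)\ge e^{-2p}$. Use the sign of $\hat w_1$ as the test. An error forces $\|\nabla F(\hat w)\|\ge\sqrt{ps_1/n}$.

Next let $\theta_i=\pm\sqrt{s_i/n}$ with independent uniform signs. When $s_i>0$, the sign of $\hat w_i$ is wrong with probability at least $Q(1)>0.15$. Let $U\in[0,1]$ be the sum of $s_i/\operatorname{tr}\Sigma$ over the wrong coordinates. Then $\mathbb EU>0.15$, so $\mathbb P(U\ge0.1)\ge0.05\ge e^{-2p}$. Also $\|\nabla F(\hat w)\|^2\ge U\operatorname{tr}\Sigma/n$.

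In both constructions, some fixed $\theta$ attains at least the averaged probability.

*Remaining terms.* Let $0<q\le\frac12$ and $\rho>0$. Define two problems $F^\pm$ whose loss is $\frac L2\|w\mp\rho\mathbf e\|^2$ with probability $q$, and otherwise is a common convex $L$-smooth function $f_0$. Their gradients differ by a vector of norm $2qL\rho$ at every point.

With probability $(1-q)^n\ge e^{-2qn}$, all samples equal $f_0$. On this event $\hat w$ has the same law in both problems. So for one of them,

$$\mathbb P\big(\|\nabla F(\hat w)\|\ge qL\rho\big)\ge\tfrac12e^{-2qn}.\tag{15}$$

For $q=p/(2n)$, the right side is at least $e^{-2p}$.

First take $f_0=0$. Then $\Sigma_*=0$, $R=\rho$ and $\Delta=qL\rho^2/2$, and $F$ is $qL$-strongly convex.

* For (a), choose $q=p/(2n)$ and $\rho=\bar R$.
* For (b), choose $q=p/(2n)$ and $qL\rho^2=2\bar\Delta$, so that $qL\rho=\sqrt{pL\bar\Delta/n}$.
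* For the last term of (c), choose $q=1/(2LM)$ and $qL\rho=g_0$. Then $F-F(w_*)=M\|\nabla F\|^2$, and (15) gives $\|\nabla F(\hat w)\|_p\ge\frac12g_0e^{-n/(pLM)}$.

For the middle term of (c), let $\pi(w)$ be the projection of $w$ onto the segment $[-\rho\mathbf e,\rho\mathbf e]$, and take $f_0(w)=\frac L2\|w-\pi(w)\|^2$. Again $\Sigma_*=0$ and $F(w_*)=0$. With $x=w-\pi(w)$ and $y=\pi(w)\mp\rho\mathbf e$, we have $\nabla F(w)=L(x+qy)$ and

$$F(w)=\frac{\|\nabla F(w)\|^2}{2L}+\frac L2q(1-q)\|y\|^2\le M\|\nabla F(w)\|^2+2qL\rho^2 .$$

Choose $q=p/(2n)$ and $2qL\rho^2=N$. Then $\|\nabla F(0)\|=qL\rho=\frac12\sqrt{pLN/n}\le g_0$, and (15) applies. ∎

Inequality (15) also shows that the noise term of Corollary 4 is optimal. Take $f_0=\frac L2\|w\|^2$, $q=1/(2n)$ and $L\rho=\sigma_pn^{1/p}$. Then $w_*=\pm q\rho\mathbf e$ and $\mathbb E\|\nabla f(w_*;\xi)\|^p\le2q(L\rho)^p=\sigma_p^p$. The error is at least $\frac12\sigma_pn^{-(p-1)/p}$ with probability at least $1/(2e)$.

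Lastly, the leading constant in Theorem 2 cannot be brought below one for any $p$.

**Proposition 3.** *Fix $p\ge1$ and $\Sigma\ne0$, and let $\nu_n$ refer to the average rule. Suppose that a family of algorithms satisfies $\|\nabla F(\hat w)\|_p\le c_0\nu_n(w_*)+CLR/n$ for all $n$ and all problems (14), with constants $c_0,C\ge0$. Then $c_0\ge1$.*

*Proof.* Let $Z\sim\mathcal N(0,\Sigma)$, and draw $\theta$ from the same law. We have $\nu_n(w_*)=\|Z\|_p/\sqrt n$ and $LR=\|\theta\|$. The posterior of $\theta$ is Gaussian with covariance $\Sigma/(n+1)$. By symmetry and convexity, its mean minimizes the posterior $p$-th moment of the error. Taking $p$-norms over both $\theta$ and the data gives

$$\frac{\|Z\|_p}{\sqrt{n+1}}\le\|L\hat w-\theta\|_p\le\Big(\frac{c_0}{\sqrt n}+\frac Cn\Big)\|Z\|_p .$$

Let $n\to\infty$. ∎

## 4 Conclusion

For smooth convex losses, a regularized iSARAH reduces gradient minimization to mean estimation at a single point, at an additive cost of order $pLR/n$ in the $p$-th moment. The reduction removes the growth condition and the logarithm from the convex result of [1]. It also gives the optimal leading constant, the optimal rate under infinite variance, and optimal sub-Gaussian deviations under finite variance at the solution. We have not determined the best dependence of $C_\delta$ on $\delta$, or whether the median rule can be replaced by a polynomial-time rule with the same moment bound.

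## References

[1] L. M. Nguyen, K. Scheinberg, M. Takáč. Inexact SARAH algorithm for stochastic optimization. arXiv:1811.10105.

[2] L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[3] C. J. Li, W. Mou, M. J. Wainwright, M. I. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. COLT, 2022. arXiv:2008.12690.

[4] R. Frostig, R. Ge, S. M. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.

[5] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. NeurIPS, 2018.

[6] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.

[7] T. Yoon, N. Loizou. Dual-anchor acceleration is near-optimal for stochastic monotone root-finding. arXiv:2609.36033.

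[8] S. Lee, D. Kim. Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631.

[9] J.-H. Kim, A. Alacaoglu. Improving the last-iterate guarantees of anytime algorithms for stochastic monotone variational inequalities. arXiv:2609.15257.

[10] J. Diakonikolas. Solving stochastic fixed-point equations with high probability. arXiv:2607.09097.

[11] Y. Nesterov. How to make the gradients small. Optima 88, 2012.

[12] Z. Allen-Zhu, E. Hazan. Optimal black-box reductions between optimization objectives. NeurIPS, 2016.

[13] B. Li, G. B. Giannakis. Adaptive step sizes in variance reduction via regularization. arXiv:1910.06532.

[14] A. Prasad, A. S. Suggala, S. Balakrishnan, P. Ravikumar. Robust estimation via robust gradient estimation. J. R. Stat. Soc. B 82, 2020.

[15] G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. Ann. Statist. 47, 2019. See also their Near-optimal mean estimators with respect to general norms, Probab. Theory Related Fields 175, 2019.

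[16] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[17] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1994.

[18] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist. 36, 1965.

[19] B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. NeurIPS, 2021.
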